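\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Convexity Proof of the Nash Bound for Entropy-Regularized
Linear-Quadratic Games with Continuous Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Liu's Nash bound for scalar, finite-horizon,
entropy-regularized linear-quadratic games. The noises are independent,
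the coefficients are continuous on a compact type space, the own-state
and action weights are positive, and the mean-state weights are
nonnegative. The players use the Gaussian feedbacks computed from a
continuous mean path. A full-information deviation then gains at most a
constant times the sum of $(1+\gamma)/N$ and the squared consistency
error of that path. Here $N$ is the population size and $\gamma$ the
entropy weight. The constant depends on neither, and is uniform over
bounded sets of paths. We compare the deviation with the candidate
directly. One application of It\^o's product rule shows that the linear
part of the cost difference is small, and the quadratic action cost
absorbs it. The proof needs no finite-player best response and no
matrix Riccati equation.
\end{abstract}

\section{Introduction}

An entropy reward turns the optimal feedback of a linear-quadratic (LQ)
control problem into a Gaussian law over actions \cite{WZZ20}. Liu
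\cite[Theorem~4.1]{Liu26} recently bounded what a player can gain by
abandoning such a policy in a heterogeneous $N$-player game with
controlled diffusion. At a mean field fixed point and fixed entropy
weight, the gain averaged over opponent types is $O(1/N)$. We show that
this theorem follows from a short convexity argument.

Mean field games \cite{HMC06,LL07} supply decentralized approximate
equilibria for large populations. Entropy-regularized LQ versions are
developed by Guo, Xu and Zariphopoulou \cite{GXZ22} and by Firoozi and
Jaimungal \cite{FJ22}. The usual verification compares each finite-game
cost with its limit and gives a Nash error $O(N^{-1/2})$.

Kolokoltsov, Troeva and Yang \cite{KTY14} obtain the order $1/N$ for a
class of nonlinear diffusion models. Huang and Yang \cite{HY21} obtain
it for homogeneous LQ games, allowing common noise and indefinite
weights, by solving the deviator's high-dimensional control problem and
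rescaling the solution. Liu's proof also computes the best response. It
solves an $N\times N$ Riccati equation, proves a verification theorem,
and bounds the matrix entries at the scales $1$, $N^{-1}$ and $N^{-2}$.
It then estimates the state covariance and an $N$-dimensional backward
equation for a difference of value gradients.

Our method is closer to the variational verifications of Cong and Shi
\cite[Theorem~4.1]{CS24} and Si and Shi \cite[Theorem~4.1]{SS24}. They
apply It\^o's formula to the product of the state perturbation and a
decentralized adjoint process, and obtain $O(N^{-1/2})$ for LQ games
with ordinary controls. This pairing comes from the sufficient
stochastic maximum principle \cite[Chapter~3]{YZ99}. We combine it with
the classical principle that, under strong convexity, the optimality gap
is at most a constant times the squared gradient \cite{Polyak63}.

We prove Liu's theorem with the same deviations and the same uniformity
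of the constant. Let $\Delta$ be the $L^2$ size of the change that a
deviation makes to the action mean and standard deviation. The deviation
pays at least $c\Delta^2$ and recovers at most $L\rho\Delta$, where
$\rho^2$ is $(1+\gamma)/N$ plus the squared consistency error. Its gain
is therefore at most $L^2\rho^2/(4c)$. The relaxed diffusion coefficient
is not affine, but it is the Euclidean norm of an affine expression, and
Cauchy--Schwarz linearizes it in the direction we need. The model, the
policy, the theorem and the final averaging over types are from
\cite{Liu26}. No result of that paper is used.

Section~\ref{sec:game} recalls the game and Section~\ref{sec:policy} the
policy. Section~\ref{sec:gain} states and proves the bound.
Section~\ref{sec:conclusions} describes the scope of the argument.

\section{Game and Deviations}
\label{sec:game}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\bE$ for expectation over
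the Brownian motions at fixed types, and
$\|f\|^2=\bE\int_0^T|f_t|^2dt$. For deterministic $f$, $\|f\|$ is the
$L^2(0,T)$ norm. The entropy of a density $\pi$ on $\bR$ is
$\cH(\pi)=-\int\pi\log\pi$, and $h_0$ is that of $\mathcal N(0,1)$. If
$\pi$ has standard deviation $s$, then
\begin{equation}
\label{eq:entropy}
\cH(\pi)\le h_0+\log s,
\end{equation}
with equality for Gaussian densities \cite[Theorem~8.6.5]{CT06}.

The horizon $T$, discount rate $\beta$ and entropy weight $\gamma$ are
positive. Player $j$ has type $\theta_j\in\Theta$. We put
$\theta^N=(\theta_1,\ldots,\theta_N)$ and use a subscript $j$ for
evaluation at $\theta_j$.

\begin{assumption}
\label{ass}
The real coefficients $A,\bar A,B,C,\bar C,D,\sigma,Q,\bar Q,R,H,\bar H$
are continuous functions on a compact set $\Theta\subset\bR^d$, with
$Q,R,H>0$ and $\bar Q,\bar H\ge0$. The initial state $x_0\in\bR$ is
common to all players.
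\end{assumption}

The further conditions $B\ne0$ and $\sigma>0$ of \cite{Liu26} are not
needed.

At each time, player $j$ selects an action density with mean $u^j$ and
standard deviation $s^j$. Let $W^1,\ldots,W^N$ be independent Brownian
motions and $\bar m_N=N^{-1}\sum_jX^j$. The relaxed dynamics are
\begin{equation}
\label{eq:state}
\begin{aligned}
dX^j&=(A_jX^j+\bar A_j\bar m_N+B_ju^j)\,dt+|g^j|\,dW^j,\qquad X_0^j=x_0,\\
g^j&=\bigl(\sigma_j+C_jX^j+\bar C_j\bar m_N+D_ju^j,\ D_js^j\bigr)\in\bR^2.
\end{aligned}
\end{equation}
Every opponent of player $i$ applies the candidate feedback of
Section~\ref{sec:policy} to its own current state. If player $i$ uses
the densities $\pi=(\pi_t)$, its cost is
\begin{equation}
\label{eq:cost}
\begin{aligned}
J_i(\pi)=\bE\biggl[&\int_0^Te^{-\beta t}\Bigl(\frac{Q_i}2(X^i)^2
+\frac{\bar Q_i}2\bar m_N^2+\frac{R_i}2\bigl((u^i)^2+(s^i)^2\bigr)
-\gamma\cH(\pi_t)\Bigr)dt\\
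&+e^{-\beta T}\Bigl(\frac{H_i}2(X_T^i)^2
+\frac{\bar H_i}2\bar m_N(T)^2\Bigr)\biggr].
\end{aligned}
\end{equation}

A deviation may depend on $\theta^N$ and is progressively measurable for
the completed filtration of all $N$ states. It belongs to the admissible
class $\mathcal A_i(\theta^N)$ if \eqref{eq:state} has a pathwise
unique, nonexplosive strong solution and
\[
\bE\int_0^T\bigl((u^i)^2+(s^i)^2+|\cH(\pi_t)|\bigr)dt<\infty.
\]
With $\wh\pi$ denoting player $i$'s candidate, the gain and its average are
\[
\varepsilon_{i,N}(\theta^N;m)=J_i(\wh\pi)
-\inf_{\pi\in\mathcal A_i(\theta^N)}J_i(\pi),\qquad
\mathcal E_{i,N}(\zeta;m)=\bE_i^\zeta\bigl[\varepsilon_{i,N}(\theta^N;m)\bigr].
\]
Here $m$ is the mean path from which the candidates are built. Under
$\bE_i^\zeta$, $\theta_i=\zeta$ and the other types are independent with
a given law $F$ on $\Theta$.

\section{The Candidate Policy}
\label{sec:policy}

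Fix $m\in C([0,T])$ with $\|m\|_\infty\le M$. From now on, $L$ denotes a
constant that may change from line to line and depends only on
$M,T,\beta,x_0$, the supremum norms of the coefficients and
$\inf_\Theta R$.

\subsection{Feedback and Adjoint Identities}

Suppress the type and put $\sigma[m]=\sigma+\bar Cm$. Define $P$ and
$\eta$ by
\begin{align}
\dot P&=(\beta-2A-C^2)P+(B+DC)PK-Q,& P(T)&=H,\label{eq:P}\\
\dot\eta&=(\beta-A+BK)\eta-P\bigl(\bar Am+(C-DK)\sigma[m]\bigr),&
\eta(T)&=0,\label{eq:eta}
\end{align}
where
\[
\wh R=R+D^2P,\qquad K=\frac{(B+DC)P}{\wh R},\qquad
k=\frac{B\eta+DP\sigma[m]}{\wh R}.
\]
The candidate at own state $x$ is the density
$\mathcal N(-Kx-k,\gamma/\wh R)$. Its mean response $\mu=\mu_\theta$ to
the path $m$ solves
\begin{equation}
\label{eq:mu}
\dot\mu=(A-BK)\mu+\bar Am-Bk,\qquad\mu(0)=x_0.
\end{equation}
The population and empirical averages of these responses are
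\[
\mathscr T[m]=\int_\Theta\mu_\theta\,F(d\theta),\qquad
M_N=\frac1N\sum_j\mu_j.
\]
We call $m$ a mean field fixed point if $\mathscr T[m]=m$.

These objects are well defined. Since $\dot P=-Q<0$ at any zero of $P$,
the backward solution of \eqref{eq:P} stays positive. Hence $\wh R\ge R$
and $-\dot P\le L(1+P)$, so $P$ exists on $[0,T]$. Equations
\eqref{eq:eta} and \eqref{eq:mu} are linear. Thus $P,K,\eta,k,\mu$ are
bounded by $L$, and they are continuous in $(t,\theta)$ by continuous
dependence for ODEs.

For $x\in\bR$, set
\begin{equation}
\label{eq:pq}
\wh u=-Kx-k,\qquad p=Px+\eta,\qquad q=P(\sigma[m]+Cx+D\wh u).
\end{equation}
Then
\begin{align}
R\wh u+Bp+Dq&=0,\label{eq:stationary}\\
\dot Px+\dot\eta+P(Ax+\bar Am+B\wh u)&=(\beta-A)p-Cq-Qx.\label{eq:adjoint}
\end{align}
The first identity restates the definitions of $K$ and $k$. In the
second, the coefficient of $x$ is \eqref{eq:P}. The constant term is
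\eqref{eq:eta}, because $(B+DC)Pk=K(B\eta+DP\sigma[m])$.

\subsection{Moments and Admissibility}

We record the standard moment estimate to make clear that its constant
does not depend on the dimension.

\begin{lemma}
\label{lem:moment}
Let $U$ be a continuous $\bR^n$-valued process with $U_0=0$ and
$dU^j=b^jdt+\varsigma^jdW^j$. Suppose that
$|b|^2+|\varsigma|^2\le L_0(|U|^2+f^2)$ with $\|f\|<\infty$. Then
$\bE\sup_{t\le T}|U_t|^2\le L_1\|f\|^2$, where $L_1$ depends only on
$L_0$ and $T$.
\end{lemma}
\begin{proof}
Stop $U$ when $|U|$ reaches $a$, and let $\phi(t)$ be the expected
supremum of its squared norm on $[0,t]$. The Cauchy--Schwarz and Doob
inequalities give $\phi(t)\le(2T+8)L_0(\int_0^t\phi+\|f\|^2)$. Apply
Gronwall's inequality and let $a\to\infty$.
\end{proof}

When all players use their candidates, \eqref{eq:state} has globally
Lipschitz coefficients and the entropies are bounded in time. Hence
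$\wh\pi\in\mathcal A_i(\theta^N)$ and $\varepsilon_{i,N}\ge0$. Under any
admissible deviation, Lemma~\ref{lem:moment} applied to $X-X_0$ gives
\begin{equation}
\label{eq:integrable}
\bE\sup_{t\le T}|X_t|^2<\infty,\qquad\|g^j\|<\infty\quad(1\le j\le N).
\end{equation}
In particular, the cost \eqref{eq:cost} is finite.

\section{Finite-Population Gain}
\label{sec:gain}

\begin{theorem}[Liu]
\label{thm:main}
Let Assumption~\ref{ass} hold and let $M<\infty$. There is a constant
$C_M$, depending only on $M,T,\beta,x_0$, the supremum norms of the
coefficients and $\inf_\Theta R$, with the following property. For every
$N\ge2$, $1\le i\le N$, $\gamma>0$ and continuous $m$ with
$\|m\|_\infty\le M$,
\begin{align}
0\le\varepsilon_{i,N}(\theta^N;m)
&\le C_M\Bigl(\frac{1+\gamma}N+\|M_N-m\|^2\Bigr)
&&(\theta^N\in\Theta^N),\label{eq:fixed}\\
0\le\mathcal E_{i,N}(\zeta;m)
&\le C_M\Bigl(\frac{1+\gamma}N+\|\mathscr T[m]-m\|^2\Bigr)
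&&(\zeta\in\Theta).\label{eq:averaged}
\end{align}
In particular, $\mathcal E_{i,N}(\zeta;m)\le C_M(1+\gamma)/N$ if $m$ is
a mean field fixed point. The same upper bounds hold for the averaged
cost reduction of any rule that uses only player $i$'s type and state
history and is admissible for all opponent types.
\end{theorem}

Inequality \eqref{eq:averaged} and its consequences form Theorem~4.1 of
\cite{Liu26}. Inequality \eqref{eq:fixed} is the fixed-type estimate
from which Corollaries~4.2 and~4.3 of that paper are deduced.

\subsection{A Lower Bound for the Cost Difference}

Fix $\theta^N$, $i$ and $\pi\in\mathcal A_i(\theta^N)$. Run the
deviating system $X$ and the candidate system $\wh X$ with the same
Brownian motions. Both are strong solutions, so all processes below are
adapted to the augmented Brownian filtration. Hats mark the processes of
the candidate system, and $\wh m_N$ is its empirical mean. We drop the
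index $i$ from coefficients and from $u,s,g$. Thus
$\wh s=(\gamma/\wh R)^{1/2}$, and $\wh u,p,q$ are given by \eqref{eq:pq}
at $x=\wh X^i_t$. Set
\begin{gather*}
w=u-\wh u,\qquad r=s-\wh s,\qquad\Delta^2=\|w\|^2+\|r\|^2<\infty,
\qquad\chi=\wh m_N-m,\\
y=X^i-\wh X^i,\qquad\bar y=\bar m_N-\wh m_N,\qquad z=Cy+\bar C\bar y+Dw.
\end{gather*}
In the next inequality, every first-order term contains one of the two
small factors $\bar y$ and $\chi$.

\begin{proposition}
\label{prop:gap}
With $\mathcal R=(\bar Q\wh m_N+\bar Ap+\bar Cq)\,\bar y
+P(\bar Ay+\bar Cz)\,\chi$,
\begin{equation}
\label{eq:gap}
J_i(\pi)-J_i(\wh\pi)\ge
\bE\int_0^Te^{-\beta t}\Bigl(\frac R2(w^2+r^2)+\mathcal R\Bigr)dt
+e^{-\beta T}\bar H\,\bE[\wh m_N(T)\bar y_T].
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:entropy} and $\gamma=\wh R\wh s^{\,2}$,
\[
\gamma\bigl(\cH(\pi_t)-\cH(\wh\pi_t)\bigr)\le\gamma\log(s/\wh s)
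\le\gamma r/\wh s=(R+D^2P)\wh sr.
\]
Expand the squares in \eqref{eq:cost} and discard the nonnegative terms
in $y^2$ and $\bar y^2$. Before discounting, the running cost of $\pi$
minus that of $\wh\pi$ is at least
\[
\frac R2(w^2+r^2)+\Lambda_0,\qquad
\Lambda_0=Q\wh X^iy+\bar Q\wh m_N\bar y+R\wh uw-D^2P\wh sr.
\]
Since $p_T=H\wh X^i_T$, the corresponding terminal difference is at
least $p_Ty_T+\bar H\wh m_N(T)\bar y_T$.

To evaluate $\bE[p_Ty_T]$, we use \eqref{eq:state} and
\eqref{eq:adjoint}, which give
\begin{align*}
dp&=\bigl((\beta-A)p-Cq-Q\wh X^i+P\bar A\chi\bigr)dt+P|\wh g|\,dW^i,\\
dy&=(Ay+\bar A\bar y+Bw)\,dt+(|g|-|\wh g|)\,dW^i,\qquad y_0=0.
\end{align*}
It\^o's product rule yields
$e^{-\beta T}\bE[p_Ty_T]=\bE\int_0^Te^{-\beta t}\Lambda_1\,dt$, where
\[
\Lambda_1=(P\bar A\chi-Cq-Q\wh X^i)y+p(\bar A\bar y+Bw)
+P|\wh g|(|g|-|\wh g|).
\]
The stochastic integral has mean zero by the Burkholder--Davis--Gundy
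inequality, since \eqref{eq:integrable} and Cauchy--Schwarz make the
square root of its quadratic variation integrable.

Now $P>0$, $P\wh g=(q+P\bar C\chi,\,PD\wh s)$ and $g-\wh g=(z,Dr)$.
Cauchy--Schwarz in $\bR^2$ gives
\[
P|\wh g|(|g|-|\wh g|)\ge P\wh g\cdot(g-\wh g)
=(q+P\bar C\chi)z+D^2P\wh sr.
\]
Adding the two expressions and using \eqref{eq:stationary}, we obtain
\[
\Lambda_0+\Lambda_1\ge(R\wh u+Bp+Dq)w+\mathcal R=\mathcal R.\qedhere
\]
\end{proof}

\subsection{State Comparison and Proof of the Bound}

\begin{lemma}
\label{lem:states}
For every $j$ and $t\le T$,
\begin{gather}
\bE(\wh X^j_t)^2+\bE\,\wh m_N(t)^2\le L(1+\gamma),\label{eq:size}\\
\bE\,y_t^2+N\,\bE\,\bar y_t^2\le L\Delta^2,\label{eq:stability}\\
\|\chi\|^2\le L\rho^2,\qquad\text{where }
\rho=\Bigl(\frac{1+\gamma}N+\|M_N-m\|^2\Bigr)^{1/2}.\label{eq:lln}
\end{gather}
\end{lemma}
\begin{proof}
The squared drift and diffusion coefficients of $\wh X^j$ are at most
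$L(1+\gamma+(\wh X^j)^2+\wh m_N^2)$. Sum over $j$ and use
$N\wh m_N^2\le|\wh X|^2$. Lemma~\ref{lem:moment}, applied to
$\wh X-\wh X_0$, gives $\bE|\wh X_t|^2\le LN(1+\gamma)$ and hence the
bound on $\wh m_N$. Applying it to the single coordinate $\wh X^j-x_0$,
with $f^2=1+\gamma+\wh m_N^2$, completes \eqref{eq:size}.

Let $Y=X-\wh X$. The opponents use the same feedbacks in both systems,
and $\bigl||g^j|-|\wh g^j|\bigr|\le|g^j-\wh g^j|$. The squared drift and
diffusion coefficients of $Y^j$ are therefore at most
\[
L\bigl((Y^j)^2+\bar y^2+\mathbf 1_{\{j=i\}}(w^2+r^2)\bigr).
\]
Sum over $j$ and use $N\bar y^2\le|Y|^2$. Lemma~\ref{lem:moment} gives
$\bE|Y_t|^2\le L\Delta^2$, which implies \eqref{eq:stability}.

Finally, let $\Phi_j(t,\tau)=\exp\int_\tau^t(A_j-B_jK_j)$, so that
$0<\Phi_j\le L$. Subtract \eqref{eq:mu} from the equation for $\wh X^j$
and vary the constant:
\[
\wh X^j_t-\mu_j(t)=\int_0^t\Phi_j(t,\tau)\bar A_j\chi_\tau\,d\tau
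+\int_0^t\Phi_j(t,\tau)|\wh g^j_\tau|\,dW^j_\tau.
\]
The left side averages over $j$ to $\chi_t-(M_N-m)(t)$. The $N$
stochastic integrals are orthogonal, and each has second moment at most
$L(1+\gamma)$ by \eqref{eq:size}. Thus
\[
\bE\chi_t^2\le3(M_N-m)(t)^2+L\int_0^t\bE\chi_\tau^2\,d\tau
+\frac{L(1+\gamma)}N.
\]
Gronwall's inequality for $t\mapsto\int_0^t\bE\chi_\tau^2\,d\tau$ gives
\eqref{eq:lln}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:pq} and \eqref{eq:size}, the second moments of $\wh m_N$,
$p$ and $q$ are at most $L(1+\gamma)$. By \eqref{eq:stability}, that of
$\bar y$ is at most $L\Delta^2/N$, and $\|y\|+\|z\|\le L\Delta$.
Cauchy--Schwarz and \eqref{eq:lln} give
\[
\bE\int_0^T|\mathcal R|\,dt+\bE|\wh m_N(T)\bar y_T|
\le L\Delta\Bigl(\sqrt{\frac{1+\gamma}N}+\|\chi\|\Bigr)\le L\rho\Delta.
\]
With $c=\frac12e^{-\beta T}\inf_\Theta R$, Proposition~\ref{prop:gap}
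now yields
\[
J_i(\wh\pi)-J_i(\pi)\le L\rho\Delta-c\Delta^2\le\frac{L^2}{4c}\,\rho^2.
\]
Taking the supremum over $\pi$ proves \eqref{eq:fixed}.

The gain is Borel in $\theta^N$ by Lemma~\ref{lem:measurable} below.
Under $\bE_i^\zeta$, the variables $\mu_j(t)$ are independent and
bounded by $L$, and those with $j\ne i$ have mean $\mathscr T[m](t)$.
So $M_N(t)$ has variance at most $L/N$ and mean within $L/N$ of
$\mathscr T[m](t)$. Hence
\[
\bE_i^\zeta\|M_N-m\|^2\le L/N+2\|\mathscr T[m]-m\|^2,
\]
and averaging \eqref{eq:fixed} proves \eqref{eq:averaged}. A rule as in
the last assertion lies in $\mathcal A_i(\theta^N)$ for all opponent
types. Its cost reduction is thus at most $\varepsilon_{i,N}$ pointwise,
and at most $\mathcal E_{i,N}$ on average.
\end{proof}

\subsection{Measurability in the Types}

The following lemma only ensures that $\mathcal E_{i,N}$ is an ordinary
integral. Without it, the proof above gives \eqref{eq:averaged} for the
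upper integral. We use the familiar device of replacing a control by its
linear regression on the state. Matrices are compared in the positive
semidefinite order.

\begin{lemma}
\label{lem:measurable}
For fixed $N,i,\gamma$ and $m$, the gain is lower semicontinuous in
$\theta^N$.
\end{lemma}
\begin{proof}
Put $Z=(1,X)\in\bR^{N+1}$. Its drift has the form
$\mathsf AZ+\mathsf bu$. Also $|g^i|^2=(\ell^\top Z+Du)^2+D^2s^2$, and
$|g^j|^2=Z^\top\mathsf C_jZ$ with $\mathsf C_j\ge0$ for $j\ne i$. The
coefficients $\mathsf A,\mathsf b,\ell,\mathsf C_j$ are continuous in
$(t,\theta^N)$. By It\^o's formula and \eqref{eq:integrable}, the
moments $\Gamma=\bE[ZZ^\top]$, $\xi=\bE[uZ]$ and $\alpha=\bE[u^2+s^2]$
of an admissible deviation satisfy
\[
\dot\Gamma=\mathcal L(\Gamma,\xi,\alpha):=\mathsf A\Gamma+\Gamma\mathsf A^\top
+\mathsf b\xi^\top+\xi\mathsf b^\top+\diag(0,\lambda_1,\ldots,\lambda_N),
\]
where $\lambda_i=\ell^\top\Gamma\ell+2D\ell^\top\xi+D^2\alpha$ and
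$\lambda_j=\tr(\mathsf C_j\Gamma)$ for $j\ne i$. The map $\mathcal L$ is
linear.

Call $\mathcal N(\kappa_t^\top Z_t,v_t)$ a linear rule if $\kappa$ and
$v>0$ are deterministic, $\kappa\in L^2$ and $v,\log v\in L^1$. Such a
rule is admissible for every $\theta^N$, since its Lipschitz and growth
constants are square integrable in time. Its moment matrix solves the
linear equation
\begin{equation}
\label{eq:closed}
\dot\Gamma=\mathcal L(\Gamma,\Gamma\kappa,\kappa^\top\Gamma\kappa+v),
\end{equation}
so its cost is continuous in $\theta^N$. The same holds for the
candidate, whose $\kappa$ and $v$ are continuous in $(t,\theta_i)$. It
suffices to show that linear rules approach $\inf J_i$, for then the
gain is a supremum of continuous functions.

Let $G^\kappa$ solve \eqref{eq:closed} with $v=0$ and $G^\kappa(0)=I$.
While $G^\kappa\ge0$, its terms $\lambda_j$ are nonnegative, so
variation of constants gives $G^\kappa\ge\Psi\Psi^\top$ for the
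fundamental matrix $\Psi$ of $\mathsf A+\mathsf b\kappa^\top$. Thus
$G^\kappa$ stays positive definite on $[0,T]$.

Given $\delta>0$ and an admissible $\pi$ with moments
$(\Gamma,\xi,\alpha)$, set
\[
\Gamma_\delta=\Gamma+\delta G^0,\qquad\kappa=\Gamma_\delta^{-1}\xi,\qquad
v=\alpha-\kappa^\top\Gamma_\delta\kappa.
\]
Here $\kappa\in L^2$, since $\Gamma_\delta^{-1}$ is bounded and
$|\xi|^2\le\alpha\tr\Gamma$. Moreover,
\[
\alpha\ge v=\alpha-2\kappa^\top\xi+\kappa^\top\Gamma_\delta\kappa
\ge\bE\bigl[s^2+(u-\kappa^\top Z)^2\bigr]\ge\bE s^2.
\]
By \eqref{eq:entropy} and Jensen's inequality,
$h_0+\frac12\log v_t\ge\bE\cH(\pi_t)$. Hence $(\kappa,v)$ defines a
linear rule whose entropy is at least the expected entropy of $\pi$.
Since $\dot\Gamma_\delta=\mathcal L(\Gamma_\delta,\xi,\alpha)$, the
matrix $\Gamma_\delta$ solves \eqref{eq:closed} from $\Gamma(0)+\delta I$.
The new rule therefore has moment matrix
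$\Gamma_\delta-\delta G^\kappa\le\Gamma+\delta G^0$ and action second
moment $\alpha-\delta\kappa^\top G^\kappa\kappa\le\alpha$. The state
costs are nonnegative quadratic forms in $Z$, so the cost of this rule
is at most $J_i(\pi)+O(\delta)$. Let $\delta\downarrow0$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Under Assumption~\ref{ass}, the candidate satisfies the finite-game
first-order condition up to an error of order $\rho$, and the positive
action weight turns this into a gain of order at most $\rho^2$. The only
Riccati equation involved is the scalar one that defines the policy. The
argument gives upper bounds only. It does not recover Liu's exact formula
for the gain, or the affine dependence on $\gamma$ and the matching lower
bound derived from that formula in \cite[Section~5]{Liu26}.

\begin{thebibliography}{99}

\bibitem{CS24}
W.~Cong and J.~Shi, Direct approach of indefinite linear-quadratic mean
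field games, arXiv:2404.05166, 2024.

\bibitem{CT06}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory},
2nd ed., Wiley, 2006.

\bibitem{FJ22}
D.~Firoozi and S.~Jaimungal, Exploratory LQG mean field games with
entropy regularization, \emph{Automatica} 139 (2022), 110177.

\bibitem{GXZ22}
X.~Guo, R.~Xu and T.~Zariphopoulou, Entropy regularization for mean
field games with learning, \emph{Math. Oper. Res.} 47 (2022), 3239--3260.

\bibitem{HMC06}
M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, Large population stochastic
dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty
equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{HY21}
M.~Huang and X.~Yang, Linear quadratic mean field games: decentralized
$O(1/N)$-Nash equilibria, \emph{J. Syst. Sci. Complex.} 34 (2021),
2003--2035; arXiv:2107.09168.

\bibitem{KTY14}
V.~N.~Kolokoltsov, M.~Troeva and W.~Yang, On the rate of convergence for
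the mean-field approximation of controlled diffusions with large number
of players, \emph{Dyn. Games Appl.} 4 (2014), 208--230.

\bibitem{LL07}
J.-M.~Lasry and P.-L.~Lions, Mean field games, \emph{Jpn. J. Math.} 2
(2007), 229--260.

\bibitem{Liu26}
J.~Liu, Nash bounds for entropy-regularized linear-quadratic games with
continuous types, arXiv:2611.38871, 2026.

\bibitem{Polyak63}
B.~T.~Polyak, Gradient methods for the minimisation of functionals,
\emph{USSR Comput. Math. Math. Phys.} 3 (1963), 864--878.

\bibitem{SS24}
Y.~Si and J.~Shi, Backward linear-quadratic mean field stochastic
differential games: a direct method, arXiv:2411.18891, 2024.

\bibitem{WZZ20}
H.~Wang, T.~Zariphopoulou and X.~Y.~Zhou, Reinforcement learning in
continuous time and space: a stochastic control approach,
\emph{J. Mach. Learn. Res.} 21 (2020), no.~198, 1--34.

\bibitem{YZ99}
J.~Yong and X.~Y.~Zhou, \emph{Stochastic Controls: Hamiltonian Systems
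and HJB Equations}, Springer, 1999.

\end{thebibliography}
\end{document}
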